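# Smooth Convex Optimization: the Convergence Exponent of Undamped Adam, with Exact or Loopless Variance-Reduced Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam and RMSprop perform well in experiments with loopless variance-reduced gradients, where they are run without projection. We determine their worst-case convergence exponent on convex problems that are smooth for the $\ell_\infty$ norm. Let $0\le\beta_1\le\beta_2<1$ be the averaging parameters and
$$\Gamma=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.$$
With no damping term in the denominator and a suitable constant step-size, Adam combined with SAGA or L-SVRG has expected error $O\big((n/T)^{1/(2\Gamma+1)}\big)$ after $T\ge n$ iterations on a sum of $n$ functions. Our main result is that this exponent is sharp, even with exact gradients. For every predetermined schedule with $\eta_t/t^2$ nonincreasing, we construct a function in dimension $T+1$ on which the first $T$ iterates all have error $\Omega(T^{-1/(2\Gamma+1)}/\log^3T)$. The exponent is about $0.064$ for the default parameters, and takes its largest value $1/3$ exactly when $\beta_1=\beta_2$. Step-sizes proportional to $1/\sqrt t$ give no polynomial rate on this class. For a range of very small positive dampings, in dimension at most $T+1$, the exponent becomes $1/3$. With no damping, weight decay tuned to the initial distance yields the rate $O(n\log T/T)$.

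## I. Introduction

We study the minimization over $\mathbb R^d$ of a convex function of the form
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where the $f_i$ are smooth. Gradient descent solves this problem at rate $1/T$, with a constant that involves only the smoothness and the initial distance to a minimizer. Variance-reduced methods such as SVRG [1], SAGA [2] and L-SVRG [3] replace the full gradient by an estimator that costs $O(1)$ individual gradients on average.

Batardière and Kwon [4] fed the two loopless estimators, SAGA and L-SVRG, to AdaGrad [5]. Their algorithm, AdaLVR, converges at rate $1/T$ without knowing the smoothness, provided the iterates are projected onto a bounded set. Their experiments omit the projection and report even better results with RMSprop and Adam [6] in place of AdaGrad. They ask for an analysis without projection, and for guarantees on these two heuristics.

We analyze the heuristics as they are written in [4], with no projection and no damping. The main difficulty is already present when $n=1$. Adam is known to drive gradients towards zero, but a small gradient implies a small error only near a minimizer, and nothing keeps Adam near one. We show that the iterates can drift away at the largest speed that the update allows, and that this speed determines the convergence exponent.

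**Contributions.** We assume throughout that $\beta_1\le\beta_2$ and that smoothness is measured in the $\ell_\infty$ norm.

- Theorem 1 bounds the error of the last iterate of Adam with SAGA or L-SVRG. Without damping, it gives a gradient complexity of $O(n\varepsilon^{-(2\Gamma+1)})$. It assumes neither bounded iterates nor bounded gradients, and the step-size does not depend on the smoothness.
- Theorem 2, our main result, is a lower bound for exact gradients that matches Theorem 1 in $T$ up to logarithms. It covers every predetermined schedule with $\eta_t/t^2$ nonincreasing. The hard function depends on $T$ and on the schedule, and has dimension $T+1$.
- Corollary 1 deduces the exact exponent for the best such schedule, for each schedule $t^{-\alpha}$ with $0\le\alpha<1$, and for very small positive damping.
- Theorem 3 shows that, without damping, tuned weight decay gives the rate $O(n\log T/T)$. Weight decay therefore improves the exponent, and not only the constant.

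Without damping or weight decay, the exponents are as follows.

| $(\beta_1,\beta_2)$ | $\Gamma$ | exponent $1/(2\Gamma+1)$ |
|---|---|---|
| $\beta_1=\beta_2$, including sign descent | $1$ | $1/3$ |
| $(0.9,\,0.95)$ | $1.16$ | $0.300$ |
| $(0.9,\,0.999)$, default Adam | $7.27$ | $0.064$ |
| $(0,\,0.99)$, RMSprop | $10$ | $1/21$ |

**Related work.** Reddi, Kale and Kumar [7] showed that Adam can fail on online and stochastic convex problems, and Heilman and Mohanty [8] extended the online failure to all $\beta_1,\beta_2$. These examples use losses that change between iterations. Ours uses one function and its exact gradient.

The guarantees of [9], [10] concern gradient norms in nonconvex problems, with $\beta_2$ close to one. Wang and Klabjan [11] study Adam with SVRG. Vaswani, Sun and Babanezhad [12] obtain linear rates for Adam on a structured class that contains the logistic loss. For unprojected AdaGrad with a positive offset, the iterates converge on smooth convex functions [13], [14], and explicit $1/T$ rates are known [15]. We are not aware of earlier matching bounds on the objective error of unprojected Adam over smooth convex functions.

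We borrow several ideas. The $\ell_\infty$ geometry is the usual one for sign methods [16]. Xie and Li [17] showed that the average size of Adam's update is essentially at most one when $\beta_1\le\beta_2$. Lemma 1(iii) is a version of that fact. They also related weight decay to the Frank–Wolfe method, which is the idea behind Theorem 3. Building a smoothed maximum one piece at a time is a classical lower bound technique [18], [19]. The new ingredient is to make Adam itself carry the unused coordinates away from the minimizer, so that later pieces can have smaller and smaller slopes.

Finally, Orvieto and Gower [20] observed that $\beta_1=\beta_2$ works well for training language models. Our results single out the same choice from a worst-case viewpoint.

## II. Setting

A differentiable function $h$ is called *$L$-smooth* if $\|\nabla h(x)-\nabla h(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$. This implies Euclidean $L$-smoothness. Conversely, Euclidean $L$-smoothness implies this property with constant $dL$.

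**Assumption 1 (Convexity and smoothness).** Each $f_i$ is $L$-smooth, and $f$ is convex.

**Assumption 2 (Existence of a minimum).** The function $f$ has a minimizer $x^\star$ on $\mathbb R^d$, and the initial point satisfies $\|x^{(1)}-x^\star\|_\infty\le D$, where $D>0$.

The individual functions need not be convex. We fix $0\le\beta_1\le\beta_2<1$ and use the conventions $0/0=0$ and $0^0=1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta_1,\beta_2$, and on $\alpha$ when the schedule is $\eta t^{-\alpha}$.

## III. Adam with loopless variance reduction

**Adam.** Given step-sizes $\eta_t>0$, a damping $\delta\ge0$ and vectors $g^{(t)}$, set $m^{(0)}=v^{(0)}=0$ and, component-wise,
$$
\begin{aligned}
m^{(t)}&=\beta_1m^{(t-1)}+(1-\beta_1)g^{(t)},& v^{(t)}&=\beta_2v^{(t-1)}+(1-\beta_2)(g^{(t)})^2,\\
u^{(t)}&=\frac{m^{(t)}}{\sqrt{v^{(t)}}+\delta},& x^{(t+1)}&=x^{(t)}-\eta_tu^{(t)}.
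\end{aligned}\tag{Adam}
$$
RMSprop is the case $\beta_1=0$, and the version in [4] has $\delta=0$. We write $S_t=\sum_{s<t}\eta_s$. When $\beta_2>0$,
$$\Gamma^2=1+\frac{(\beta_2-\beta_1)^2}{(1-\beta_2)(\beta_2-\beta_1^2)}.$$
Hence $\Gamma\ge1$, with equality exactly when $\beta_1=\beta_2$.

The next lemma describes a single coordinate. Its speed is at most $\Gamma$, and it can stay above $1$ only while the gradients grow exponentially.

**Lemma 1.** *Let $(g_t)$ be a real sequence with $g_t=0$ for $t\le0$, and let $(u_t)$ be the corresponding updates.*

*(i) $|u_t|\le\Gamma$.*

*(ii) For every $a\in\mathbb R$,*
$$au_t\ge|a|-\Gamma\delta-2\Gamma\sum_{i\ge0}\beta_2^{i/2}|g_{t-i}-a|.$$

*(iii) Let $1\le k\le l$. If $|g_t|\le M$ for $t\le l$, $|g_{k-1}|+\delta>0$ and $\omega_k\ge\dots\ge\omega_l\ge0$, then*
$$\sum_{t=k}^l\omega_t|u_t|\le\sum_{t=k}^l\omega_t+C\omega_k\Big(1+\log\frac{M+\delta}{|g_{k-1}|+\delta}\Big).$$

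**SAGA and L-SVRG.** Both estimators store points $\tilde x_i$, initially equal to $x^{(1)}$. At iteration $t$, an index $i(t)$ is drawn uniformly and independently of the past, and
$$g^{(t)}=\nabla f_{i(t)}(x^{(t)})-\nabla f_{i(t)}\big(\tilde x^{(t-1)}_{i(t)}\big)+\frac1n\sum_{i=1}^n\nabla f_i\big(\tilde x_i^{(t-1)}\big).$$
SAGA then replaces $\tilde x_{i(t)}$ by $x^{(t)}$. L-SVRG replaces all stored points by $x^{(t)}$ with probability $1/n$.

The estimator equals $\nabla f(x^{(t)})$ when $n=1$. For L-SVRG, this also holds for any $n$ when all the $f_i$ are equal.

**Combining Adam with SAGA and L-SVRG.** We call *AdamLVR* the iteration (Adam) run with either estimator.

**Theorem 1 (Upper bound).** *Let $\eta_t=\eta t^{-\alpha}$ with $0\le\alpha<1$ and $0<\eta\le D$. Take either*

- *(a) $\gamma=\Gamma$ and $D'=D$; or*
- *(b) if $\delta>0$, $\gamma=1$ and $D'=D+\eta\log(2+LDT/\delta)$.*

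*Under Assumptions 1 and 2, AdamLVR satisfies, for every $T\ge1$,*
$$
\mathbb E f(x^{(T)})-f(x^\star)\le CLD^2\Big(\frac{D'}{D'+S_T}\Big)^{1/\gamma}+C\sum_{t<T}\eta_t(nL\eta_t+d\delta)\Big(\frac{D'+S_t}{D'+S_T}\Big)^{1/\gamma}.\tag{1}
$$
*In particular, let $T\ge n$ and use the constant step-size $\eta=\frac DT(T/n)^{\gamma/(2\gamma+1)}$. Assume $\delta=0$ in case (a), or $e^{-\sqrt T}\le\delta/(LD)\le(n/T)^{2/3}/d$ in case (b). Then*
$$\mathbb E f(x^{(T)})-f(x^\star)\le CLD^2(n/T)^{1/(2\gamma+1)}.\tag{2}$$

In case (a), the proof bounds the distance to $x^\star$ by $D+\Gamma S_t$, as if the algorithm always moved away from the solution at full speed. The next theorem shows that this pessimism is justified.

Call a deterministic positive schedule *admissible* if $\eta_t/t^2$ is nonincreasing. This includes nonincreasing schedules, with or without a linear warm-up. When $\delta=0$, Adam's bias correction multiplies $\eta_t$ by $\sqrt{1-\beta_2^t}/(1-\beta_1^t)$, and these schedules remain admissible after that multiplication.

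**Theorem 2 (Lower bound).** *Let $L,D>0$, let $T\ge T_0(\beta_1,\beta_2)$, and let $(\eta_t)_{t\le T}$ be admissible. Assume either*

- *(a) $\delta=0$, and set $\gamma=\Gamma$; or*
- *(b) $0<\delta\le LD/T^2$, and set $\gamma=1$.*

*There exist a convex $L$-smooth function $f$ on $\mathbb R^{T+1}$ with a minimizer $x^\star$, and an initial point with $\|x^{(1)}-x^\star\|_2=D$, for which Adam with exact gradients satisfies the following. With $r_t=1+S_t/D$, for all $1\le\tau\le t\le T$,*
$$
f(x^{(t)})-f(x^\star)\ge\frac{cLD^2}{\log^3T}\cdot\frac{r_t}{r_\tau^{1+1/\gamma}+\sum_{s=\tau+1}^t1/r_s}.\tag{3}
$$
*In particular,*
$$\min_{t\le T}f(x^{(t)})-f(x^\star)\ge\frac{cLD^2}{\log^3T}\,T^{-1/(2\gamma+1)}.\tag{4}$$

On the same function, gradient descent with step-size $1/L$ has error $O(LD^2/T)$.

In case (a), the construction works as follows. Tiny but geometrically growing partial derivatives push the unused coordinates outwards at speed $\Gamma$. The error $\Delta$ is repeatedly handed over to one of these coordinates. At distance $R$ from the minimizer, that coordinate needs only a slope $\Delta/R$, and it comes back at average speed at most $1$. This leads to $d\Delta/\Delta=-dR/(\Gamma R)$, that is, $\Delta\approx R^{-1/\Gamma}$. Larger steps do not help, because halving the error then takes about $R^2/\Delta\approx\Delta^{-(2\Gamma+1)}$ iterations.

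**Corollary 1 (Exact exponents).** *Consider AdamLVR with $n=1$, or with L-SVRG and any fixed $n$. Let $\mathcal E_T$ be the worst-case expected error of $x^{(T)}$ under Assumptions 1 and 2, in dimension at most $T+1$. The following hold up to powers of $\log T$ and constants depending on $n,\beta_1,\beta_2,\alpha$.*

*(i) If $\delta=0$, the infimum of $\mathcal E_T$ over admissible schedules is $LD^2\,T^{-1/(2\Gamma+1)}$.*

*(ii) If $\delta=0$ and $\eta_t=Dt^{-\alpha}$ with $0\le\alpha<1$, then*
$$\mathcal E_T=LD^2\,T^{-\min\{(1-\alpha)/\Gamma,\;2\alpha-1\}}.$$

*(iii) If $e^{-\sqrt T}\le\delta/(LD)\le T^{-2}$, the infimum of $\mathcal E_T$ over admissible schedules is $LD^2\,T^{-1/3}$.*

For the classical schedule $\eta_t=D/\sqrt t$, taking $\tau=1$ in (3) shows more: each of the first $T$ iterates has error at least $cLD^2/\log^3T$.

**Remark 1.** Averaging does not help. With one more coordinate, (4) holds for every convex combination of $x^{(1)},\dots,x^{(T)}$. Moreover, if $S_T\le DT^{\gamma/(2\gamma+1)}$, as for the step-size in (2), then dimension $O(\log^2T)$ suffices for (4).

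**Weight decay.** The lower bound relies on the iterates escaping. Decoupled weight decay [21] prevents this.

**Theorem 3.** *Let $T\ge2$ and $\eta=D\log T/T$, and replace the last update of AdamLVR by*
$$x^{(t+1)}=x^{(t)}-\eta u^{(t)}-\frac\eta D\big(x^{(t)}-x^{(1)}\big).$$
*Under Assumptions 1 and 2,*
$$\mathbb E f(x^{(T)})-f(x^\star)\le C\Big(\frac{nLD^2\log T}{T}+Dd\delta\Big).$$

## IV. Conclusion and perspectives

With suitable step-sizes, loopless variance reduction makes undamped Adam and RMSprop converge on smooth convex finite sums for all $\beta_1\le\beta_2$, without projection. It does not give them the $1/T$ rate of projected AdaLVR. The exponent is set by the largest sustainable size of the update, and the obstruction remains with exact gradients.

Several questions remain open.

- Our lower bound is sharp in $T$. We do not prove that the dependence on $n$ in (2) is sharp, nor a lower bound for SAGA with a prescribed $n\ge2$.
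- We do not cover schedules chosen from the observed gradients, or the case $\beta_1>\beta_2$.
- When $\Gamma>1$, the undamped construction uses exponentially small partial derivatives, so it is a statement about exact arithmetic. Case (b) shows that the loss relative to $1/T$ persists without them. The exact rate for larger damping, or in a fixed dimension, is not determined here.

## Appendix A. Proofs

### Proof of Lemma 1

For any bounded sequence $(h_i)_{i\ge0}$, the Cauchy–Schwarz inequality gives
$$\Big|(1-\beta_1)\sum_i\beta_1^ih_i\Big|\le\Gamma\Big((1-\beta_2)\sum_i\beta_2^ih_i^2\Big)^{1/2}.\tag{5}$$
Taking $h_i=g_{t-i}$ proves (i).

For (ii), let $e^2=(1-\beta_2)\sum_{i\ge0}\beta_2^i(g_{t-i}-a)^2$. By (5), $|m_t-a|\le\Gamma e$. By Minkowski's inequality, $|\sqrt{v_t}-|a||\le e$. Since $m_t=(\sqrt{v_t}+\delta)u_t$,
$$\big||a|u_t-a\big|=\big|(|a|-\sqrt{v_t}-\delta)u_t+m_t-a\big|\le\Gamma(2e+\delta).$$
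Multiply by the sign of $a$ and use $e\le\sum_i\beta_2^{i/2}|g_{t-i}-a|$.

For (iii), the case $\beta_1=\beta_2$ follows from (i), so assume $\beta_1<\beta_2$. Set $b_j=\beta_j/(1-\beta_j)$ and
$$V_t=v_t+\delta^2,\qquad W_t=(1-\beta_1)\sum_{i\ge0}\beta_1^ig_{t-i}^2+\delta^2,$$
$$Q_t=b_2V_t-b_1W_t=\sum_{i\ge0}(\beta_2^{i+1}-\beta_1^{i+1})(g_{t-i}^2+\delta^2).$$
Both $V_t$ and $Q_t$ are positive for $t\ge k-1$. The recursions give
$$b_2(V_t-V_{t-1})=g_t^2+\delta^2-V_t,\qquad b_1(W_t-W_{t-1})=g_t^2+\delta^2-W_t,$$
so $Q_t-Q_{t-1}=W_t-V_t$. With $y_t=W_t/V_t$, for $t\ge k$,
$$\log\frac{Q_t}{Q_{t-1}}\ge\frac{Q_t-Q_{t-1}}{Q_t}=\frac{y_t-1}{b_2-b_1y_t}\ge\frac{y_t-1}{b_2-b_1}.$$
The last inequality holds both when $y_t\ge1$ and when $y_t<1$.

By Jensen's inequality $u_t^2\le y_t$, so $|u_t|-1\le(y_t-1)/2$. Thus, for $k\le j\le l$,
$$\sum_{t=k}^j(|u_t|-1)\le\frac{b_2-b_1}2\log\frac{Q_j}{Q_{k-1}}\le\frac{b_2-b_1}2\log\frac{(b_2-b_1)(M^2+\delta^2)}{(\beta_2-\beta_1)(g_{k-1}^2+\delta^2)}.$$
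Summation by parts against the nonincreasing weights gives (iii). ∎

### The upper bounds

**Proposition 1.** *Let $\eta_t=\eta t^{-\alpha}$ with $0\le\alpha<1$. Consider AdamLVR, with or without weight decay, and suppose that $\|x^{(t+1)}-x^{(t)}\|_\infty\le2\Gamma\eta_t$ for all $t$. Under Assumptions 1 and 2,*
$$\mathbb E\langle\nabla f(x^{(t)}),u^{(t)}\rangle\ge\mathbb E\|\nabla f(x^{(t)})\|_1-C\xi_t,\qquad\xi_t=nL\eta_t+d\delta+LD\beta_2^{t/2}.$$

*Proof.* For $1\le s<t$, the average of $\eta_s,\dots,\eta_{t-1}$ is at most the average of $\eta_1,\dots,\eta_{t-1}$, which is at most $2\eta_t/(1-\alpha)$. Hence, for $1\le s\le t$,
$$\|x^{(t)}-x^{(s)}\|_\infty\le C\eta_t(t-s),\qquad\eta_s\le(1+t-s)\eta_t.$$

For both estimators, each stored point $\tilde x_i^{(s-1)}$ equals $x^{(s-A)}$, where the age $A$ satisfies $\mathbb P(A>j)\le(1-1/n)^j$. So $\mathbb EA\le n$, and
$$\mathbb E\|g^{(s)}-\nabla f(x^{(s)})\|_1\le\frac{2L}n\sum_{i=1}^n\mathbb E\|x^{(s)}-\tilde x_i^{(s-1)}\|_\infty\le CnL\eta_s.$$
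Therefore
$$\mathbb E\|g^{(s)}-\nabla f(x^{(t)})\|_1\le CnL\eta_t(1+t-s)\qquad(1\le s\le t).$$
For $s\le0$ we have $g^{(s)}=0$, and $\|\nabla f(x^{(t)})\|_1\le LD+CL\eta_t(t-s)$.

Apply Lemma 1(ii) to each coordinate, with $a$ the corresponding entry of $\nabla f(x^{(t)})$. Summing over the coordinates and taking expectations gives the result. ∎

Below, $\Delta_t=\mathbb Ef(x^{(t)})-f(x^\star)$, so that $\Delta_1\le LD^2/2$.

**Proof of Theorem 1.** We first show that
$$\|x^{(t)}-x^\star\|_\infty\le\rho_t:=\rho_1+\gamma S_t\qquad(t\le T),$$
for a deterministic $\rho_1\in[D',CD']$. In case (a), this is Lemma 1(i). In case (b), note that $\|g^{(t)}\|_1\le4\Gamma LDT$ for $t\le T$, and apply Lemma 1(iii) with $k=1$ and $\omega_t=\eta_t$.

By convexity, $\|\nabla f(x^{(t)})\|_1\ge(f(x^{(t)})-f(x^\star))/\rho_t$. Smoothness and Proposition 1 then give
$$\Delta_{t+1}\le(1-\eta_t/\rho_t)\Delta_t+C\eta_t\xi_t.$$
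Since $(\rho_{t+1}/\rho_t)^{1/\gamma}\le e^{\eta_t/\rho_t}$, this implies
$$\rho_{t+1}^{1/\gamma}\Delta_{t+1}\le\rho_t^{1/\gamma}\Delta_t+C\rho_{t+1}^{1/\gamma}\eta_t\xi_t.$$
Sum over $t<T$. Because $\eta_t\le D$ and $\rho_{t+1}\le Ct\rho_1$, the terms containing $\beta_2^{t/2}$ add up to at most $CLD^2\rho_1^{1/\gamma}$. Also $\rho_{t+1}\le C(D'+S_t)$ and $\rho_T\ge D'+S_T$. This proves (1).

For the stated constant step-size and damping, $D'\le CD$ and $d\delta\le nL\eta$. The right-hand side of (1) is then at most $CLD^2(D/(\eta T))^{1/\gamma}+CnL\eta^2T$, which gives (2). ∎

**Proof of Theorem 3.** Since $\eta\le D$, induction gives $\|x^{(t)}-x^{(1)}\|_\infty\le\Gamma D$. Each step therefore has norm at most $2\Gamma\eta$, and Proposition 1 applies. Moreover,
$$D\|\nabla f(x^{(t)})\|_1+\langle\nabla f(x^{(t)}),x^{(t)}-x^{(1)}\rangle\ge\langle\nabla f(x^{(t)}),x^{(t)}-x^\star\rangle\ge f(x^{(t)})-f(x^\star).$$
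Hence $\Delta_{t+1}\le(1-\eta/D)\Delta_t+C\eta\xi_t$. Unrolling gives
$$\Delta_T\le e^{-\eta(T-1)/D}\Delta_1+CD(nL\eta+d\delta)+C\eta LD,$$
and the choice of $\eta$ concludes. ∎

### Proof of Theorem 2

Set $\theta=1/\log T$, $q=3+\log T$ and $L_0=25q$. Replacing $f$ by $(LD^2/L_0)f(\cdot/D)$ maps a run of Adam to another run, with iterates and step-sizes multiplied by $D$ and damping multiplied by $LD/L_0$. We may therefore assume $D=1$ and $L=L_0$. Throughout, $T$ is large enough in terms of $\beta_1,\beta_2$.

Admissibility gives
$$\eta_s\ge\frac{s^2}{k^2}\eta_k\quad(s\le k),\qquad\text{and hence}\qquad\eta_k\le\frac{24S_k}k\quad(k\ge2).\tag{6}$$

The coordinates are numbered $0,1,\dots,T$. The initial point has coordinate $1$ equal to $1$ and all others equal to $0$. We first define a sequence of vectors $g^{(t)}$ and study the resulting iterates. We then construct a function whose gradients at these iterates are the $g^{(t)}$.

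**Step 1: pushing the unused coordinates outwards.** For $2\le k\le T$, let
$$a_{k,t}=\zeta_k\,\kappa^{\min\{t-k+1,\,0\}},$$
with the following parameters.

- In case (a), $\zeta_k=T^{-4}\min\{1,\eta_k\}$. We take $\kappa=\beta_2/\beta_1$ if $\beta_1>0$, and $\kappa=T$ if $\beta_1=0$.
- In case (b), $\zeta_k=T^{-7/4}$ and $\kappa=1$.

Thus $a_{k,t}$ is nondecreasing in $t$ and equals $\zeta_k$ from time $k-1$ on. Set $a_{1,t}=0$ and $Z=\sum_k\zeta_k\le T^{-3/4}$.

Suppose that coordinate $k$ receives the gradient $-a_{k,t}$ at each time $t<k$. Its update is then $u_k^{(t)}=-\sigma_t$, where $\sigma_t$ does not depend on $k$. Summing the geometric series gives
$$
\sigma_t=\begin{cases}
\Gamma\sqrt{1-(\beta_1^2/\beta_2)^t}&\text{in case (a) with }\beta_1>0,\\[2pt]
\Gamma\big(\sum_{i=0}^{t-1}(\beta_2/T^2)^i\big)^{-1/2}&\text{in case (a) with }\beta_1=0,\\[2pt]
(1-\beta_1^t)\big/\big(\sqrt{1-\beta_2^t}+\delta T^{7/4}\big)&\text{in case (b).}
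\end{cases}
$$
In case (b), $\delta T^{7/4}\le L_0T^{-1/4}=o(\theta)$. So in all cases
$$c\le\sigma_t\le\Gamma,\qquad\sigma_t\ge\gamma(1-\theta)\quad\text{for }t\ge\log^2T.\tag{7}$$
Let $R_t=\sum_{s<t}\eta_s\sigma_s$.

**Step 2: the gradient sequence.** Set $p_1=\theta^2$ and $\Lambda=4\Gamma/(1-\beta_1)$. Suppose that $x^{(t)}$ and positive slopes $p_1,\dots,p_t$ are known. Let $\lambda_t$ be the unique real number for which the weights
$$w_{k,t}=\left(\frac{(p_kx_k^{(t)}-\lambda_t)_+}{p_k^2}\right)^{q-1},\qquad1\le k\le t,$$
sum to one. Define
$$
g_k^{(t)}=\begin{cases}
\Lambda\big(\sum_ja_{j,t}-2Z\big)&k=0,\\
p_kw_{k,t}-a_{k,t}&1\le k\le t,\\
-a_{k,t}&k>t.
\end{cases}
$$
Obtain $x^{(t+1)}$ from (Adam), and set
$$p_{t+1}=\min\{p_t,\lambda_t/R_t\}\quad(t\ge2),\qquad p_2=p_1.$$
Step 3 shows that $p_{t+1}>0$, so the induction continues.

By Step 1, and because each weight is at most one,
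$$x_k^{(t)}=R_t\quad(k\ge\max\{t,2\}),\qquad\quad\lambda_t\ge p_k\big(x_k^{(t)}-p_k\big)\quad(1\le k\le t).\tag{8}$$

**Step 3: the slope decreases little in one iteration.** Let $t_0\ge2$ be the first time with $\Gamma S_t>1/4$, or $t_0=T+1$ if there is none.

For $t<t_0$, Lemma 1(i) gives $x_1^{(t)}\ge3/4$ and $R_t\le1/4$. By (8), $\lambda_t\ge p_1/2$, and so $p_{t+1}=p_1$.

For $t\ge t_0$, (7) gives $cr_t\le R_t\le Cr_t$. In particular, $p_t/R_t\le C\theta^2\le1/2$. Using (8) with $k=t$,
$$p_{t+1}\ge p_t(1-p_t/R_t)>0.$$

Consequently, for all $t\le T$,
$$\frac1{p_{t+1}}\le\frac1{p_t}+\frac C{r_t},\qquad\lambda_t\ge c\,p_{t+1}r_t.\tag{9}$$

**Step 4: the slope decreases at most as a power of the distance.** We prove that
$$p_{t+1}\ge c\,\theta^2r_t^{-1-1/\gamma}\qquad(t\le T).\tag{10}$$
This is clear for $t<t_0$.

Cut $\{t_0,\dots,T\}$ into consecutive blocks. A block that starts at $k\le\log^2T$ is $\{k\}$. A block that starts at $k>\log^2T$ consists of the times $k\le t<(1+\theta)k$ not exceeding $T$. There are $O(\log^2T)$ blocks. We claim that for $t$ in the block starting at $k$,
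$$x_k^{(t)}-p_k\ge(1-\epsilon_k)R_k\Big(\frac{R_k}{R_t}\Big)^{1/\gamma},\qquad\epsilon_k=C\Big(\theta^2+\frac{\log T}k\mathbf 1_{\{k>\log^2T\}}\Big).\tag{11}$$

If $t=k$, this follows from $p_k\le\theta^2\le C\theta^2R_k$.

Otherwise $k>\log^2T$. For $k\le s<t$, the weights $\omega_s=k^2\eta_s/s^2$ are nonincreasing and satisfy $\omega_s\le\eta_s\le(1+3\theta)\omega_s$. Coordinate $k$ has gradients bounded by $1$, and $|g_k^{(k-1)}|=\zeta_k$. Lemma 1(iii) gives
$$R_k-x_k^{(t)}\le(1+3\theta)(S_t-S_k)+C\eta_k\log(1/\zeta_k).\tag{12}$$

To bound the last term, use $\eta\log(1/\eta)\le\eta\log T+1/T$, valid for all $\eta>0$. With (6) and $R_k\ge c(1+S_k)$, it yields
$$\eta_k\log(1/\zeta_k)\le CR_k\frac{\log T}k.$$
For the first term, let $z=R_t/R_k-1$. By (6), $S_t-S_k\le C\theta R_k$, so $0\le z\le C\theta$. By (7), $S_t-S_k\le zR_k/(\gamma(1-\theta))$. Inserting these bounds in (12),
$$x_k^{(t)}-p_k\ge R_k\Big(1-\frac z\gamma-C\theta^2-\frac{C\log T}k\Big).$$
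Since $(1+z)^{-1/\gamma}=1-z/\gamma+O(\theta^2)$, the claim (11) follows.

Each $\epsilon_k$ is at most $1/2$. Combining (8), (11) and the definition of the slopes, and using that $R_t$ increases, we get
$$p_{t+1}R_t^{1+1/\gamma}\ge(1-\epsilon_k)\,p_kR_k^{1+1/\gamma}$$
for every $t$ in the block. If the next block starts at $l$, the same lower bound holds for $p_lR_l^{1+1/\gamma}$.

The starting times beyond $\log^2T$ grow by a factor at least $1+\theta$. Summing over the blocks,
$$\sum_k\epsilon_k\le C\theta^2\log^2T+\frac{C\log T}{\theta\log^2T}\le C.$$
So the product of the factors $1-\epsilon_k$ is at least $c$. As $p_{t_0}=\theta^2$ and $R_{t_0}\ge c$, this proves (10).

Together, (9) and (10) give, for $\tau\le t\le T$,
$$\frac1{p_{t+1}}\le\frac C{\theta^2}B_{\tau,t},\qquad B_{\tau,t}:=r_\tau^{1+1/\gamma}+\sum_{s=\tau+1}^t\frac1{r_s}.\tag{13}$$

Let $r_*=T^{\gamma/(2\gamma+1)}$, so that $T/r_*=r_*^{1+1/\gamma}$. Choose for $\tau$ the last time not exceeding $t$ with $r_\tau\le r_*$. It exists because $r_1=1$. Then
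$$B_{\tau,t}\le2r_*^{1+1/\gamma}\le2T^{2/3},\qquad\frac{r_t}{B_{\tau,t}}\ge\frac12T^{-1/(2\gamma+1)}.\tag{14}$$
For the second inequality, either $\tau=t$ and the ratio equals $r_t^{-1/\gamma}$, or $\tau<t$ and $r_t>r_*$. In particular, $p_{T+1}\ge c\theta^2T^{-2/3}$, and therefore
$$Z/p_{T+1}\le CT^{-1/12}\log^2T=o(1).\tag{15}$$

**Step 5: the function.** We first find convex functions $\psi_k$, for $2\le k\le T$, such that $\psi_k(0)=0$, $0\le\psi_k'\le\zeta_k$, and
$$\psi_k'\big(\Lambda x_0^{(t)}-x_k^{(t)}\big)=a_{k,t}\qquad(t\le T).$$
In case (b), take $\psi_k(y)=\zeta_ky$.

In case (a), coordinate $0$ serves as a clock. Its gradients lie in $[-2\Lambda Z,-\Lambda Z]$, so $u_0^{(t)}\le-(1-\beta_1)/2$. By Lemma 1(i), the quantity $\Lambda x_0^{(t)}-x_k^{(t)}$ increases by at least $2\Gamma\eta_t-\Gamma\eta_t\ge\eta_t$ at iteration $t$. Define $\psi_k'$ by linear interpolation of the prescribed values, extended by constants. It is nondecreasing. By (6), its Lipschitz constant is at most
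$$\frac{\zeta_k}{\min_{t<k}\eta_t}\le\frac{k^2\zeta_k}{\eta_k}\le T^{-2}.$$

Now set
$$\Psi(x)=-2\Lambda Zx_0+\sum_{k=2}^T\psi_k(\Lambda x_0-x_k),\qquad\ell_k(x)=p_kx_k+\Psi(x)\quad(1\le k\le T).$$
The function $\Psi$ is convex, vanishes at the origin, and is smooth with constant $(\Lambda+1)^2/T\le1$. It also satisfies $\|\nabla\Psi\|_1\le(2\Lambda+1)Z$. By (15), $\|\nabla\ell_k\|_1\le2p_k$.

Let $f$ be the smoothed maximum of the $\ell_k$ given by Lemma 2 (Appendix B). It is convex and $L_0$-smooth, and its minimum is $f(0)=0$. The minimizer $x^\star=0$ is at Euclidean distance $1$ from $x^{(1)}$.

Since $\|x^{(t)}\|_\infty\le\Gamma r_t$, (9) and (15) give $|\Psi(x^{(t)})|\le CZr_t\le\lambda_t/2$. Hence
$$\mu_t:=\lambda_t+\Psi(x^{(t)})\ge\lambda_t/2>0,\qquad\ell_k(x^{(t)})-\mu_t=p_kx_k^{(t)}-\lambda_t.$$
For $k>t$, the last quantity equals $p_kR_t-\lambda_t\le0$. So the weights of Lemma 2 at $(x^{(t)},\mu_t)$ are $w_{k,t}$ for $k\le t$ and zero otherwise. They sum to one, and the lemma gives
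$$\nabla f(x^{(t)})=\sum_{k\le t}w_{k,t}\nabla\ell_k(x^{(t)})=g^{(t)},\qquad f(x^{(t)})\ge\lambda_t/2.$$

By induction on $t$, the sequence $(x^{(t)})$ is the run of Adam on $f$. By (9) and (13),
$$f(x^{(t)})\ge c\,\theta^2\,\frac{r_t}{B_{\tau,t}}.$$
As $\theta^2\ge cL_0/\log^3T$, this is (3). Then (14) gives (4). ∎

### Proof of Corollary 1

Take every $f_i$ equal to the function of Theorem 2, so that the estimator is exact. Items (i) and (iii) follow from (2) and (4).

For (ii), $r_t$ is of order $t^{1-\alpha}$. Then (1) is at most
$$CnLD^2\log T\cdot\max\{T^{-(1-\alpha)/\Gamma},\,T^{1-2\alpha}\}.$$
Up to logarithms, the two terms are matched by (3) with $t=T$, taking $\tau=T$ and $\tau=1$ respectively. ∎

### Proof of Remark 1

Add a coordinate $x_{T+1}$ with initial value $1$, and add the piece $\ell_{T+1}(x)=hx_{T+1}$ with slope parameter $h=\frac12\min\{1,\lambda_1,\dots,\lambda_T\}$. Since $\mu_t\ge h$, this piece has zero weight at every iterate, so the new coordinate never moves. By Lemma 2, $f\ge h-h^2\ge h/2$ on the hyperplane $x_{T+1}=1$, which contains all convex combinations of the iterates. The initial distance becomes $\sqrt2$, which after rescaling affects only the constants.

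For the second claim, keep only coordinates $0$ and $1$ and those indexed by the starting times of the blocks. There are $O(\log^2T)$ of them. The proof of (10), which also gives positivity of the slopes, uses no others. The second inequality in (9) still holds. Since $r_T\le2r_*$, (10) alone implies (15). Step 5 then gives (3) with $\tau=t$, and hence (4). ∎

## Appendix B. Helper lemma

**Lemma 2 (Smoothed maximum).** *Let $N\ge1$, $q\ge2+\log N$ and $p_1,\dots,p_N>0$. Let $\ell_1,\dots,\ell_N$ be convex $1$-smooth functions with $\ell_k(0)=0$ and $\|\nabla\ell_k\|_1\le2p_k$. Define*
$$z_k(x,\mu)=\frac{(\ell_k(x)-\mu)_+}{p_k^2},\qquad G(x,\mu)=\mu+\frac1q\sum_{k=1}^Np_k^2\,z_k(x,\mu)^q,\qquad f(x)=\min_{\mu\ge0}G(x,\mu).$$
*Then $f$ is convex and $25q$-smooth, $\min f=f(0)=0$, and $f\ge\ell_k-p_k^2$ for every $k$. If $\mu\ge0$ is such that the weights $z_k(x,\mu)^{q-1}$ sum to one, then*
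$$f(x)\ge\mu,\qquad\nabla f(x)=\sum_kz_k(x,\mu)^{q-1}\nabla\ell_k(x).$$

*Proof.* The function $G$ is jointly convex and differentiable, with $G(x,\mu)\ge\mu$ and $G(0,0)=0$. So the minimum over $\mu$ is attained, $f$ is convex, and $\min f=f(0)=0$.

We have $\partial_\mu G=1-\sum_kz_k^{q-1}$. Any $\mu\ge0$ at which the weights sum to one is therefore a minimizer. At any minimizer $\mu$, the weights sum to at most one. In particular $z_k\le1$, so $f(x)\ge\mu\ge\ell_k(x)-p_k^2$.

Fix $x$ and a minimizer $\mu$. The differentiable function $G(\cdot,\mu)$ lies above the convex function $f$ and touches it at $x$. Hence $f$ is differentiable at $x$ with the same gradient, which is the stated formula.

It remains to prove smoothness. The $z_k$ are Lipschitz in $x$ and at most one at $(x,\mu)$. So there is $\epsilon>0$, independent of $x$, such that $\sum_kz_k(y,\mu)^{q-1}\le2$ whenever $\|y-x\|_\infty\le\epsilon$. At such points, Hölder's inequality gives
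$$\sum_kz_k^{q-2}\le2N^{1/(q-1)}\le2e.$$
Along a segment with direction $h$ in this neighborhood, the second derivative of $G(\cdot,\mu)$ is almost everywhere at most
$$(q-1)\sum_kz_k^{q-2}\frac{\langle\nabla\ell_k,h\rangle^2}{p_k^2}+\sum_kz_k^{q-1}\|h\|_\infty^2\le\big(8e(q-1)+2\big)\|h\|_\infty^2\le25q\|h\|_\infty^2.$$
Therefore, for $\|h\|_\infty\le\epsilon$,
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac{25q}2\|h\|_\infty^2.$$
Exchanging the two points and adding gives $\langle\nabla f(x+h)-\nabla f(x),h\rangle\le25q\|h\|_\infty^2$. Subdividing segments extends this to all $h$. For a convex function, this inequality is equivalent to $25q$-smoothness [22, Theorem 2.1.5]. ∎
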